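\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\ec}[1]{\lightning(#1)}
\newcommand{\dc}[1]{\mathsf{D}(#1)}
\newcommand{\hoare}[3]{\{#1\}\ #2\ \{#3\}}
\newcommand{\thoare}[3]{\langle #1\rangle\ #2\ \langle #3\rangle}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\upd}{{\mid\!\!\Rrightarrow}}
\newcommand{\wand}{\mathrel{-\!\!*}}
\newcommand{\later}{\mathop{\triangleright}\nolimits}
\newcommand{\rul}[1]{\textsc{#1}}

\title{Distortion Credits: A Sharp Adequacy Theorem\\ for Idealized Reasoning about Error Bounds}
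\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds are usually proved for an idealized program, whose coins are fair and whose tests leave the state untouched. In the Eris logic of Aguirre et al., a proof from $\eps$ error credits bounds the probability of failure by $\eps$, but treating an imperfect sampler as ideal costs their total variation distance.

We present Apate, a logic that keeps the rules of Eris and adds \emph{distortion credits}, which pay for replacing a random step by an idealized one. A program verified with $\eps\le 1$ error credits and $\delta$ distortion credits fails with a probability $F$ satisfying
\[ \sqrt{1-\eps}\ \le\ \sqrt{1-F}+\sqrt{\delta F}. \]
The adequacy theorem of Eris is the case $\delta=0$, and the resulting bound on $F$ cannot be lowered for any $\eps$ and $\delta$. The theorem covers the language of Eris extended with qubits. It holds for partial correctness of concurrent programs and total correctness of sequential ones.

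Idealizing a finite classical distribution costs at most twice the squared Hellinger distance, and we show that this price is optimal up to a constant factor. For a hash built from a truncated permutation, over an explicit range of query counts, our surcharge is quadratically smaller than that of any Eris proof of the same interface. The proofs have not been mechanized.
\end{abstract}

\section{Introduction}\label{sec:intro}

A randomized program is rarely analyzed as it is run. The analysis assumes that coins are unbiased, that a hash function returns independent uniform values, or that a quantum test which nearly always passes does not disturb what it tests. Each assumption is slightly false, and an error bound has to account for the difference.

Eris~\cite{eris} is a higher-order separation logic for such bounds. It turns the error annotations of approximate Hoare logic~\cite{ahl} into a resource $\ec\eps$, which splits additively and can be redistributed over the outcomes of a sample:
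\begin{equation}
\hoare{\ec{\textstyle\frac1{N+1}\sum_{n=0}^N\Err(n)}}{\kw{rand}\ N}{n.\ \ec{\Err(n)}}. \tag{\rul{ht-rand-exp}}
\end{equation}
Its main theorem, adequacy, says that a proof of $\hoare{\ec\eps}{e}{\phi}$ bounds the failure probability of $e$ by $\eps$. A total variant counts divergence as failure. Error credits have since been carried to concurrency~\cite{coneris}, continuous sampling~\cite{conteris,irislean} and adversarial programs~\cite{elton}, and Eris has been proved complete~\cite{complete}.

Two limitations remain. First, credits are averaged under the true law of a sample. Suppose a sampler has law $q$, and we want to offer its clients the averaging rule for an ideal law $p$ at a surcharge of $\gamma$ error credits. Taking $\Err$ to be the indicator of a set $A$, adequacy gives $q(A)\le p(A)+\gamma$. So $\gamma$ is at least the total variation distance. A client that flips $n$ coins of bias $\eta$ pays $n\eta$, although the bias is hard to detect until $n\eta^2$ is of order one.

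Second, the logical state has to describe the real state. This rules out the usual treatment of quantum tests, in which one ignores the small disturbance caused by each test and pays for all of them at the end.

In this paper we present Apate, in which a proof follows an \emph{imagined} execution. At a random step the prover may choose the law of the outcome and the resulting quantum state, and pays for this choice with \emph{distortion credits} $\dc\delta$. Both kinds of credit are then averaged under the imagined law. Our main theorem states that a proof of $\hoare{\ec\eps*\dc\delta}{e}{\phi}$ bounds the real failure probability by
\begin{equation}\label{eq:B}
B(\eps,\delta)=\left(\frac{\sqrt{\eps+\delta}+\sqrt{\delta(1-\eps)}}{1+\delta}\right)^{2}\quad\text{if }\eps+\delta\le1,
\end{equation}
where we put $B(\eps,\delta)=1$ otherwise. The function $B$ is continuous, and for $\eps,\delta\le1$ we have
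\[ B(\eps,0)=\eps,\qquad B(0,\delta)=\frac{4\delta}{(1+\delta)^2},\qquad B(\eps,\delta)\le(\sqrt{\eps+\delta}+\sqrt\delta)^2\le2\eps+4\delta. \]

\paragraph{Quadratic prices for imperfect samplers}
A coin of bias $\eta$ can be treated as fair for $4\eta^2$ distortion credits. Since these credits are a resource, a library can store them and hide prices that depend on its history. We use this to give a truncated random permutation the Eris specification of a uniform hash. In the parameter range of Proposition~\ref{prop:sep}, every Eris proof of that interface needs a surcharge $\Omega(\rho)$, for an explicit $\rho\le 1/2$, whereas $2\rho^2$ distortion credits suffice.

\paragraph{Bounds below the union bound}
Excluding a set of outcomes is also an idealization. Paying for exclusions with distortion credits is never worse than adding their probabilities. It strictly improves the bound obtained from the amortized hash specification of~\cite{eris} once there are three or more queries.

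\paragraph{Measurements that leave no trace}
The same rule lets a proof assume that a quantum test passes and leaves its register unchanged. For a fixed list of projective tests, the bound~\eqref{eq:B} is essentially the quantum union bound in the form given by O'Donnell and Venkateswaran~\cite{ov}, and its shape is due to them. We show that it survives, with no loss in the constants, for arbitrary instruments and idealizations, for adaptive programs, and for budgets averaged under the imagined law.

\paragraph{Contributions} We provide:
\begin{itemize}
\item An adequacy theorem that contains that of Eris and covers idealized steps, threads and qubits (Theorem~\ref{thm:adequacy}), with a total version for sequential programs (Theorem~\ref{thm:total}).
\item A guarantee for unchanged Eris proofs when the random source is not uniform (Corollary~\ref{cor:source}).
\item Proofs that $B$ is the least valid bound for every pair of budgets, and that the price of a classical idealization is optimal up to a constant (Theorems~\ref{thm:sharp} and~\ref{thm:price}).
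\item Case studies, including a quadratic separation from Eris for a fixed library interface.
\end{itemize}
Because Eris is complete, a true bound on a closed program of its language always has some Eris proof, possibly one that looks inside every library. For such programs our gain concerns what can be concluded through a given interface.

\paragraph{Outline}
Section~\ref{sec:lang} defines the language, Section~\ref{sec:logic} the logic, and Section~\ref{sec:cases} contains the case studies. Section~\ref{sec:total} treats termination. We prove soundness in Section~\ref{sec:model} and optimality in Section~\ref{sec:opt}, and discuss related and future work in Sections~\ref{sec:related} and~\ref{sec:concl}.

\section{Preliminaries and the Language}\label{sec:lang}

\subsection{Distributions and Instruments}

For distributions $p,q$ on a finite set, the total variation distance is $\TV(p,q)=\max_A(q(A)-p(A))$, and the squared Hellinger distance is $H(p,q)=1-\sum_j\sqrt{p_jq_j}$. If $p$ has full support, then
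\begin{equation}\label{eq:chi}
2H(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2\le\sum_j\frac{(p_j-q_j)^2}{p_j}.
\end{equation}

A finite set $R$ of qubits has the state space $\Hil_R$ of functions $\{0,1\}^R\to\mathbb C$. In particular $\Hil_\emptyset=\mathbb C$. An \emph{instrument} is a finite family $M=(M_i)$ of linear maps on a common domain with $\sum_iM_i^\dagger M_i=I$. On a unit vector $\psi$ it returns $i$ with probability $\|M_i\psi\|^2$ and leaves the state $M_i\psi/\|M_i\psi\|$. Uniform sampling is the instrument $U_N$ with $N+1$ components equal to $I/\sqrt{N+1}$. A reader interested only in classical programs may take every vector below to be a number and every state to be $1$.

\begin{lemma}\label{lem:B}
Let $\eps+\delta<1$ and $B=B(\eps,\delta)$. Then $B<1$ and
\begin{equation}\label{eq:ident}
\sqrt{(1-B)(1-\eps)}+\sqrt{B(\eps+\delta)}=1.
\end{equation}
A number $F\in[0,1]$ satisfies $\sqrt{1-\eps}\le\sqrt{1-F}+\sqrt{\delta F}$ if and only if $F\le B$. In particular, $B$ is nondecreasing in both arguments.
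\end{lemma}
\begin{proof}
The number $(\sqrt{1-\eps}-\sqrt{\delta(\eps+\delta)})/(1+\delta)$ is positive, because $1-\eps-\delta(\eps+\delta)=(1+\delta)(1-\eps-\delta)$. Its square and $B$ add up to $1$, so it equals $\sqrt{1-B}$. Substituting gives~\eqref{eq:ident}, and also $f(B)=\sqrt{1-\eps}$ for $f(F)=\sqrt{1-F}+\sqrt{\delta F}$. The function $f$ is strictly concave and $f(0)\ge f(B)$. If $B>0$, it follows that $f\ge f(B)$ exactly on $[0,B]$. If $B=0$, then $\eps=\delta=0$ and the claim is immediate.
\end{proof}

\subsection{Language Definition and Operational Semantics}

We start from the language of~\cite{eris}, a call-by-value ML with recursion, higher-order references, and an operation $\kw{rand}\ N$ that is uniform on $\{0,\dots,N\}$. It has the presampling tapes of~\cite{clutch}. A tape $\iota$ consists of a bound and a queue of numbers. The operation $\kw{rand}\ N\ \iota$ pops the queue if it is nonempty and the bound is $N$, and otherwise samples afresh. We write $\sigma+_\iota a$ for the state obtained by appending $a$ to the queue. We add three constructs:
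\[ e ::= \dots\mid\kw{fork}\ e\mid\kw{qnew}\mid\kw{meas}\ e_1\ e_2. \]
The first spawns a thread. The second returns the name of a fresh qubit in state $|0\rangle$. Instruments are constants, and $\kw{meas}\ M\ \vec r$ applies $M$ to a tuple $\vec r$ of distinct allocated qubits and returns the outcome. A unitary gate is an instrument with one outcome.

A classical state $\sigma$ holds the heap, the tapes and the set $R(\sigma)$ of allocated qubits. A reducible pair $(e,\sigma)$ determines a finite family $(M_i,e_i,\sigma_i,f_i)_i$, called its \emph{step}. Here $(M_i)$ is an instrument with $M_i:\Hil_{R(\sigma)}\to\Hil_{R(\sigma_i)}$, and $f_i$ lists the spawned threads. Deterministic classical steps use the identity, fresh samples use $U_N$, allocation of a qubit uses $u\mapsto u\otimes|0\rangle$, and a measurement uses its instrument tensored with the identity.

Fix a predicate $\phi$ on values and $z\in\{0,1\}$. For a thread pool $\vec e$ and any vector $u\in\Hil_{R(\sigma)}$, define
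\[
S^z_n(\vec e,\sigma,u)=\begin{cases}
\|u\|^2&\text{if the main thread is a value satisfying }\phi,\\
0&\text{if it is any other value},\\
z\|u\|^2&\text{if it is not a value and }n=0,\\
\min_j S^z_{n,j}(\vec e,\sigma,u)&\text{otherwise}.
\end{cases}
\]
The minimum ranges over the threads that are not values. If thread $j$ is stuck, then $S^z_{n,j}=0$. Otherwise
\[ S^z_{n,j}(\vec e,\sigma,u)=\sum_iS^z_{n-1}(\vec e^{\,(i)},\sigma_i,M_iu), \]
where the sum is over the step of thread $j$, and $\vec e^{\,(i)}$ is the pool with that thread replaced by $e_i$ and with $f_i$ appended. By induction, $S^1_n$ decreases with $n$ and $S^0_n$ increases.

The \emph{failure probability} of $e$ from $\sigma$ and a unit vector $\psi$ is $1-\lim_nS^1_n([e],\sigma,\psi)$. For a sequential program, this is the probability of getting stuck or returning a value that violates $\phi$. With threads, the minimum makes it an upper bound under every scheduler that chooses threads on the basis of the past. For a sequential program, $\lim_nS^0_n([e],\sigma,\psi)$ is the probability of terminating with a value that satisfies $\phi$.

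\section{The Apate Logic}\label{sec:logic}

Apate is built on Iris~\cite{iris}. It has the propositions and proof rules of Eris, including $\ec1\vdash\kw{False}$, and the Iris rules for invariants and $\kw{fork}$. There are two new assertions: $\dc\delta$ for $\delta\ge0$, and $\vec r\mapsto\psi$ for a unit vector $\psi$. The latter says that in the imagined execution the register $\vec r$ is unentangled with the rest and has state $\psi$. They satisfy
\begin{gather*}
\dc{\delta_1}*\dc{\delta_2}\dashv\vdash\dc{\delta_1+\delta_2},\qquad
\vec r_1\mapsto\psi*\vec r_2\mapsto\chi\dashv\vdash\vec r_1\vec r_2\mapsto\psi\otimes\chi,\\
\hoare{\kw{True}}{\kw{qnew}}{r.\ r\mapsto|0\rangle}.
\end{gather*}
Credits may be dropped, and zero credits may be created at any time. We state adequacy now and prove it in Section~\ref{sec:model}.

\begin{theorem}[Adequacy]\label{thm:adequacy}
Let $\phi$ be a meta-level predicate on values, and suppose that
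\[ \vdash\hoare{\ec\eps*\dc\delta*\vec r\mapsto\psi}{e}{\phi}, \]
where $\vec r$ may be empty. From $\psi$ and any classical state whose qubits are $\vec r$, the failure probability of $e$ is at most $B(\eps,\delta)$.
\end{theorem}

Every Eris derivation is a derivation with $\delta=0$, so this contains the adequacy theorem of~\cite{eris}. Its proof also removes the assumption of a perfect random source from that theorem.

\begin{corollary}[Imperfect sources]\label{cor:source}
Suppose Eris proves $\hoare{\ec\eps}{e}{\phi}$. Run $e$ with a source that, after history $h$, draws the next fresh sample from a law $q_h$ on the requested range in place of the uniform law $p_h$. Suppose that the sum of $2H(p_h,q_h)$ over all samples has expectation at most $\delta$ \emph{in the uniform run}. Then $e$ fails with probability at most $B(\eps,\delta)$. The same holds for total triples, with divergence counted as failure.
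\end{corollary}

\paragraph{The idealization rule}
All uses of distortion credits come from one rule.

\begin{definition}[Idealization]\label{def:ideal}
An \emph{idealization} of an instrument $(M_i)$ at a unit vector $\psi$ has weights $p_i\ge0$ with $\sum_ip_i\le1$. An outcome with $p_i>0$ is \emph{kept}. It comes with a unit vector $\psi_i$, and we put $y_i=\sqrt{p_i}\,\psi_i$. Any other outcome is \emph{discarded}, and comes with an arbitrary vector $y_i$. The \emph{defect} and the \emph{price} are
\[ d=\psi-\sum_iM_i^\dagger y_i,\qquad c=2\|d\|+\sum_{i\text{ discarded}}\|y_i\|^2. \]
\end{definition}

The vectors of discarded outcomes serve only to cancel part of the defect. For any idealization and nonnegative functions $\Err,\Delta$, the rule is
\begin{equation}
\begin{gathered}
\{\vec r\mapsto\psi*\ec{\textstyle\sum_ip_i\Err(i)}*\dc{c+\textstyle\sum_ip_i\Delta(i)}\}\\
\kw{meas}\ M\ \vec r\\
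\{i.\ p_i>0*\vec r\mapsto\psi_i*\ec{\Err(i)}*\dc{\Delta(i)}\}.
\end{gathered}\tag{\rul{ht-ideal}}
\end{equation}
With $M=U_N$ and no register, it applies to $\kw{rand}\ N$ and to presampling on a tape. The \emph{exact} idealization $y_i=M_i\psi$ has price $0$. It yields \rul{ht-rand-exp} and its analogue for the Born rule.

\paragraph{Derived rules for sampling}
Let $\pi$ map $\{0,\dots,N\}$ into a finite set, let $q$ be the law of $\pi(\kw{rand}\ N)$, and let $p$ be any law on that set. Put $H=H(p,q)$, $q_\bot=\sum_{j:p_j=0}q_j$ and
\[ c(p,q)=\min\{2H,\ H^2/q_\bot\}, \]
omitting the second term if $q_\bot=0$. Then
\begin{equation}
\begin{gathered}
\{\ec{\textstyle\sum_jp_j\Err(j)}*\dc{c(p,q)+\textstyle\sum_jp_j\Delta(j)}\}\quad\kw{rand}\ N\\
\{n.\ p_{\pi(n)}>0*\ec{\Err(\pi(n))}*\dc{\Delta(\pi(n))}\}.
\end{gathered}\tag{\rul{ht-rand-ideal}}
\end{equation}
To derive this, divide each $p_j$ equally among the preimages of $j$, if there are any. The kept outcomes contribute $\sum_j\sqrt{p_jq_j}=1-H$ to $\sum_nM_n^\dagger y_n$. Choosing $y_n=0$ on the $q_\bot(N+1)$ discarded outcomes gives the price $2H$. Choosing $y_n=H/(q_\bot\sqrt{N+1})$ makes the defect vanish and gives the price $H^2/q_\bot$.

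In particular, let $X\subsetneq\{0,\dots,N\}$ have probability $\theta$, and take $p$ uniform outside $X$. Then $H=1-\sqrt{1-\theta}$ and $q_\bot=\theta$, so
\begin{equation}
\hoare{\dc{a(\theta)}}{\kw{rand}\ N}{n.\ n\notin X},\qquad a(\theta)=\frac{\theta}{(1+\sqrt{1-\theta})^2}.\tag{\rul{ht-avoid}}
\end{equation}

\paragraph{Derived rules for measurement}
For an operator $0\preceq A\preceq I$, let $\kw{test}\ A\ \vec r$ be the measurement with $M_0=\sqrt{I-A}$ and $M_1=\sqrt A$. Keep outcome $1$ with $y_1=\psi$, and discard outcome $0$ with $y_0=\sqrt{a(I-A)}\,\psi$. The defect vanishes, since $\sqrt{\theta\,a(\theta)}=1-\sqrt{1-\theta}$ on $[0,1]$. Hence
\begin{equation}
\hoare{\vec r\mapsto\psi*\dc{\langle\psi,a(I-A)\psi\rangle}}{\kw{test}\ A\ \vec r}{i.\ i=1*\vec r\mapsto\psi}.\tag{\rul{ht-test}}
\end{equation}
For a projector $A$, the price is the rejection probability $\|(I-A)\psi\|^2$.

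We can also keep both outcomes. Let $M=(\cos\Theta,\sin\Theta)$, where $\Theta$ is Hermitian and $\|\Theta-\theta I\|\le\eta$ for some $0<\theta<\pi/2$. Taking $y_0=\cos\theta\,\psi$ and $y_1=\sin\theta\,\psi$ leaves the defect $(I-\cos(\Theta-\theta I))\psi$. So for $\eta^2$ distortion credits, this measurement behaves as a classical coin that does not change the register.

\section{Case Studies}\label{sec:cases}

\subsection{Collision-Free Hashing below the Union Bound}

Consider the lazily sampled hash of~\cite[\S4.2]{eris}, with $V$ possible values and at most $Q\le V$ fresh queries. After $s$ such queries, the next sample must avoid $s$ values. The specification given there spreads $x=\sum_{s<Q}s/V$ error credits evenly over the queries.

We use \rul{ht-avoid} instead. Put $\delta=\sum_{s<Q}a(s/V)$ and charge $\dc{\delta/Q}$ for each query. After $s$ queries the representation predicate holds $s\delta/Q-\sum_{k<s}a(k/V)$ distortion credits. This is nonnegative because $a$ is increasing, so every query can be paid for. The resulting collision bound is $B(0,\delta)$.

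Direct substitution shows that $B(0,a(\theta))=\theta$, and $B(0,\delta)/\delta$ is strictly decreasing. Therefore
\[ B(0,\delta)\le\sum_{s<Q}B(0,a(s/V))=x, \]
strictly if $Q\ge3$. The same argument applies to any list of excluded probabilities. For $Q\ll V$ we have $\delta\approx x/4$, so the bound stays informative until $x\approx4$. For $V=365$ and $Q=23$ it is about $0.511$, against $x\approx0.693$ and a true value of about $0.507$.

\subsection{A Uniform Hash from a Truncated Permutation}

The hash examples of~\cite{eris} assume uniform hash values. We now prove a uniform interface for an implementation whose values are not uniform. Let $V$ divide $N$, and let $Q<N$. The library lazily samples an injection from keys into $\{0,\dots,N-1\}$. On a fresh key, with $s$ keys stored, it draws $n$ by $\kw{rand}\ (N-s-1)$, assigns the $n$-th unused number to the key, and returns that number modulo $V$. Repeated keys are answered from the table.

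\begin{proposition}\label{prop:hash}
For $\delta_Q=\binom Q2V/(N-Q)^2$, the library satisfies
\begin{gather*}
\hoare{\dc{\delta_Q}}{\kw{init}\ ()}{h.\ \kw{hash}(h,\emptyset)},\\
\{\kw{hash}(h,m)*k\notin\operatorname{dom}m*|m|<Q*\ec{\textstyle\frac1V\sum_{j<V}\Err(j)}\}\\
h\ k\qquad\{j.\ j<V*\kw{hash}(h,m[k\mapsto j])*\ec{\Err(j)}\}.
\end{gather*}
\end{proposition}
\begin{proof}
Let $s=|m|$, let $n_j$ count the keys that $m$ sends to $j$, and put
\[ X=\sum_j(n_j-s/V)^2=\sum_jn_j^2-s^2/V,\qquad\lambda=V/(N-Q)^2. \]
The predicate $\kw{hash}(h,m)$ owns the table and a reserve of
\[ \Gamma(s,X)=\lambda\left((Q-s)X+\tbinom{Q-s}2\right) \]
distortion credits. Initially $\Gamma(0,0)=\delta_Q$.

The next answer has law $q_j=(N/V-n_j)/(N-s)$, so $q_j-1/V=(s/V-n_j)/(N-s)$. By~\eqref{eq:chi}, treating it as uniform costs at most $\lambda X$. The answer $j$ changes $X$ to $X_j=X+2n_j+1-(2s+1)/V$, whose uniform average is $X+1-1/V$. Hence
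\[ \lambda X+\frac1V\sum_j\Gamma(s+1,X_j)\le\lambda\left(X+(Q-s-1)(X+1)+\tbinom{Q-s-1}2\right)=\Gamma(s,X). \]
Apply \rul{ht-rand-ideal} with $\Delta(j)=\Gamma(s+1,X_j)$.
\end{proof}

The query specification does not mention distortion credits, so an Eris proof of a client against it can be used unchanged. The reserve is averaged under the uniform law, so the proof never computes the real law of the history.

\begin{proposition}\label{prop:sep}
Let $N$ and $V\ge2$ be powers of two, let $\sqrt V\le Q\le N/(2\sqrt V)$, and put $\rho=Q\sqrt V/N$. Then $\delta_Q\le2\rho^2$. If Eris proves the specifications of Proposition~\ref{prop:hash}, for any predicate $\kw{hash}$ and with $\ec\gamma$ in place of $\dc{\delta_Q}$, then $\gamma=\Omega(\rho)$.
\end{proposition}
\begin{proof}
The first claim follows from $Q\le N/2$. For the second, let $A$ be a set of sequences of $Q$ answers. Consider a client that makes $Q$ fresh queries, and at each query let $\Err$ be the conditional uniform probability of $A$. This proves, from $\gamma+|A|/V^Q$ error credits, that the answers lie outside $A$. By adequacy, $\gamma$ is at least the total variation distance of the answer sequence from uniform. Gilboa and Gueron~\cite[Theorem~1.2]{gg} show that for $V\ge2$ and $Q>1$ this distance is $\Theta(\min\{Q^2/N,\,Q\sqrt V/N,\,1\})$. In our range the minimum is $\rho$.
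\end{proof}

A client verified with $\eps$ error credits thus gets the bound $2\eps+8\rho^2$ in Apate, and at best $\eps+\Omega(\rho)$ through the same interface in Eris. For $N=2^{128}$ and $V=Q=2^{64}$, we have $\rho=2^{-32}$ and $8\rho^2=2^{-61}$.

\subsection{A Shared Quantum Register}

The rule \rul{ht-test} returns the assertion $\vec r\mapsto\psi$ unchanged, and measurement is atomic. We may therefore place the assertion in an invariant and obtain the persistent specification
\[ \forall A.\ \hoare{\dc{\langle\psi,a(I-A)\psi\rangle}}{\kw{test}\ A\ \vec r}{i.\ i=1}. \]
Threads may now share the register and choose their tests adaptively. The real state depends on the interleaving, but the invariant does not.

For a list of projectors whose rejection probabilities on $\psi$ sum to $L\le1$, Theorem~\ref{thm:adequacy} recovers the known bound $4L/(1+L)^2$~\cite{gao,ov}. For weak tests it gives more. If every test satisfies $A\succeq(1-\eta)I$, the total price is at most $L/(1+\sqrt{1-\eta})^2$. The failure probability is then at most $4L/(1+\sqrt{1-\eta})^2$, which tends to the classical union bound $L$ as $\eta\to0$.

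\section{Total Correctness and Almost-Sure Termination}\label{sec:total}

As in~\cite{eris}, total triples are written with angle brackets and lack the rule for unrestricted recursion. They also lack the rule for $\kw{fork}$. All rules displayed above remain valid, as do the rules of total Eris.

\begin{theorem}[Total adequacy]\label{thm:total}
Let $e$ be sequential and suppose that $\vdash\thoare{\ec\eps*\dc\delta*\vec r\mapsto\psi}{e}{\phi}$. From the states of Theorem~\ref{thm:adequacy}, $e$ terminates with a value satisfying $\phi$ with probability at least $1-B(\eps,\delta)$. The same conclusion holds if the triple is provable for all budgets $\eps'>\eps$ and $\delta'>\delta$.
\end{theorem}

In particular, a program verified from arbitrarily small positive budgets terminates almost surely.

\paragraph{Example}
Let $\kw{walk}\ x\ s$ be a random walk on $\mathbb N$, started at position $x$ and time $s$, which stops at $0$. At time $s$ it moves up with probability $\frac12+\eta_s$ and down otherwise, where $\eta_s=1/(s+3)$. The total variation distances $\eta_s$ from a fair coin have a divergent sum.

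Let $b_k(x)$ be the probability that a fair walk from $x$ has not reached $0$ within $k$ steps. By recurrence, $b_k(x)\to0$. Put $\tau_s=4\sum_{j\ge s}\eta_j^2$. Induction on $k$ gives
\[ \thoare{\ec{b_k(x)}*\dc{\tau_s}}{\kw{walk}\ x\ s}{\kw{True}}. \]
The case $x=0$ is immediate, and for $k=0<x$ we own $\ec1$. Otherwise we pay $4\eta_s^2$ to treat the coin as fair and use $b_{k+1}(x)=\frac12(b_k(x-1)+b_k(x+1))$.

Given $\eps,\delta>0$ and a starting position $x_0$, choose $s$ with $\tau_s\le\delta$, and then $k$ with $b_k(x)\le\eps$ for all $x\le x_0+s$. Step through the first $s$ moves with the credits framed, and apply the triple. So the walk terminates almost surely. This fact also follows from Kakutani's theorem~\cite{kakutani}. Here it is obtained from the credit annotation for the fair walk.

\section{Semantic Model and Soundness}\label{sec:model}

The model follows that of Eris. The difference is that its weakest precondition never mentions the real quantum state. Real and imagined executions are connected only in the adequacy proof.

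\subsection{The Weakest Precondition}

Error credits are modelled as in~\cite{eris}, by the authoritative resource algebra over $(\mathbb R_{\ge0},+)$ with valid elements $[0,1)$. Distortion credits use the same algebra without the bound. Registers use the authoritative algebra over pairs $(R,\psi)$, with $\psi\in\Hil_R$ a unit vector, composed by disjoint union and tensor product. A \emph{ghost state} is a triple $g=(\Psi,\eps,\delta)$ with $\Psi$ a unit vector. The assertion $\kw{SI}(\sigma,g)$ consists of Eris's interpretation of the heap and tapes, and the authoritative elements $(R(\sigma),\Psi)$, $\eps$ and $\delta$.

A family $g_i=(\Psi_i,\eps_i,\delta_i)$, $i\in K$, \emph{splits} $g$ along $M$ if some idealization of $M$ at $\Psi$, with kept outcomes $K$, states $\Psi_i$ and price $c$, satisfies
\[ \sum_{i\in K}p_i\eps_i\le\eps,\qquad c+\sum_{i\in K}p_i\delta_i\le\delta. \]
Let $\kw{Split}(M,g,Y)$ assert that there is such a family for which $Y(i,g_i)$ holds for all $i\in K$ with $\eps_i<1$. Our version of Eris's graded lifting modality is the least predicate $\kw{glm}(e,\sigma,g,Z)$ that follows from each of these two clauses.
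\begin{itemize}
\item \emph{Step.} The pair $(e,\sigma)$ has the step $(M_i,e_i,\sigma_i,f_i)_i$, and $\kw{Split}(M,g,\lambda i\,g'.\ Z(e_i,\sigma_i,f_i,g'))$ holds.
\item \emph{Tape.} Some tape $\iota$ of $\sigma$ has bound $N$, and $\kw{Split}(U_N,g,\lambda a\,g'.\ \upd_{\emptyset,\emptyset}\,\kw{glm}(e,\sigma+_\iota a,g',Z))$ holds.
\end{itemize}
Here $\upd_{E,E'}$ is the fancy update of Iris from mask $E$ to mask $E'$. For a value, $\kw{wp}_E\,v\,\{\Phi\}$ is $\upd_{E,E}\,\Phi(v)$. For other expressions, $\kw{wp}_E\,e\,\{\Phi\}$ is defined by guarded recursion as
\[ \forall\sigma,g.\ \kw{SI}(\sigma,g)\wand\upd_{E,\emptyset}\,\kw{glm}(e,\sigma,g,Z), \]
where
\[ Z(e',\sigma',f,g')=\later\upd_{\emptyset,E}\Big(\kw{SI}(\sigma',g')*\kw{wp}_E\,e'\,\{\Phi\}*\mathop{\ast}_{e''\in f}\kw{wp}_\top\,e''\,\{\kw{True}\}\Big). \]
The total version omits $\later$, requires $f$ to be empty, and takes the least fixed point. A triple is the persistent wand from its precondition to the weakest precondition.

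\paragraph{Soundness of the rules}
For \rul{ht-ideal}, the precondition and $\kw{SI}(\sigma,g)$ imply that $\vec r$ is allocated and that
\[ \Psi=\psi\otimes\chi,\qquad\eps=\eps_*+\sum_ip_i\Err(i),\qquad\delta=\delta_*+c+\sum_ip_i\Delta(i) \]
for a unit vector $\chi$ and some $\eps_*,\delta_*\ge0$. Tensoring each $y_i$ with $\chi$ gives an idealization of $M\otimes I$ at $\Psi$ with the same price. Since $\sum_ip_i\le1$, the family $(\psi_i\otimes\chi,\ \eps_*+\Err(i),\ \delta_*+\Delta(i))$ splits $g$. In each branch with error budget below $1$, we update the authoritative elements together with our fragments. These updates preserve frames, because the three monoids are cancellative and $\chi,\eps_*,\delta_*$ do not change. Presampling, before a non-value expression, is the same argument with the tape clause.

Steps with one outcome use the exact idealization and leave the budgets unchanged. Their rules reduce to the usual updates of the heap and tapes, or to allocating the fragment $r\mapsto|0\rangle$. The structural rules, including those for framing, binding, invariants and recursion, are proved as in Iris and Eris from two properties of the modality. First, a wand from $Z$ to $Z'$, supplied for all possible successors of $e$, turns $\kw{glm}(e,\sigma,g,Z)$ into $\kw{glm}(e,\sigma,g,Z')$. Second, the modality lifts through evaluation contexts. Both follow by induction on the two clauses: branches are joined by a universal quantifier and so share resources, and a context does not change the instrument of a step.

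\subsection{Relating the Imagined and Real Executions}

A \emph{success function} is a map $S$ on a state space with $0\le S(u)\le\|u\|^2$ and $S(su)=s^2S(u)$ for $s\ge0$. All the functions $S^z_n(\vec e,\sigma,\cdot)$ and $S^z_{n,j}(\vec e,\sigma,\cdot)$, and their limits, are success functions. The following relation is the invariant of the adequacy proof.

\begin{definition}
A ghost state $g=(\Psi,\eps,\delta)$ \emph{certifies} $S$, written $g\models S$, if for all $t\ge0$ and all vectors $u$,
\begin{equation}\label{eq:cert}
\frac t{1+t}\,(1-\eps)\ \le\ t\,S(u)+\|u-\Psi\|^2+\delta.
\end{equation}
\end{definition}

One should think of $u$ as the real state, scaled by the square root of the ratio between the real and imagined probabilities of the history. The relation is preserved by pointwise minima of success functions, and it holds trivially when $\eps\ge1$.

\begin{lemma}\label{lem:ends}
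Every ghost state certifies $u\mapsto\|u\|^2$. If $(\Psi,\eps,\delta)\models S$, then $1-S(\Psi)\le B(\eps,\delta)$.
\end{lemma}
\begin{proof}
The first claim follows from
\[ t\|u\|^2+\|u-\Psi\|^2=(1+t)\Big\|u-\frac\Psi{1+t}\Big\|^2+\frac t{1+t}. \]
For the second, we may assume $\eps+\delta<1$. Put $\alpha=\sqrt{1-\eps}$, $\beta=\sqrt{S(\Psi)}$ and $F=1-\beta^2$. By Lemma~\ref{lem:B} we must show $\alpha-\beta\le\sqrt{\delta F}$, so assume $\beta<\alpha$. Taking $u=\Psi/(1+t\beta^2)$ in~\eqref{eq:cert} gives
\[ \delta\ge\frac{t\alpha^2}{1+t}-\frac{t\beta^2}{1+t\beta^2}. \]
If $\beta=0$, letting $t\to\infty$ contradicts $\eps+\delta<1$. Otherwise take $t=(\alpha-\beta)/(\beta(1-\alpha\beta))$. The two fractions become $\alpha(\alpha-\beta)/F$ and $\beta(\alpha-\beta)/F$, so $\delta\ge(\alpha-\beta)^2/F$.
\end{proof}

\begin{lemma}[Composition]\label{lem:comp}
Let $(g_i)_{i\in K}$ split $g$ along $M$. Let $S$ and $S_i$ be success functions with $g_i\models S_i$ for $i\in K$, and $S(u)\ge\sum_{i\in K}S_i(M_iu)$ for all $u$. Then $g\models S$.
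\end{lemma}
\begin{proof}
Fix $t$ and put $\tau=t/(1+t)$. If $\|u\|>1$, then $u/\|u\|$ is the projection of $u$ onto the unit ball, which contains $\Psi$. Replacing $u$ by it increases neither $S(u)$ nor $\|u-\Psi\|$. So it suffices to prove~\eqref{eq:cert} for $\|u\|\le1$.

For $i\in K$, apply $g_i\models S_i$ to the vector $M_iu/\sqrt{p_i}$ and multiply by $p_i$:
\[ \tau p_i(1-\eps_i)\le tS_i(M_iu)+\|M_iu-y_i\|^2+p_i\delta_i. \]
Let $P=\sum_ip_i$. Sum over $K$, add $\tau(1-P)\le1-P$, and include the nonnegative terms $\|M_iu-y_i\|^2$ for discarded $i$. This gives
\[ \tau(1-\eps)\le tS(u)+(1-P)+\sum_i\|M_iu-y_i\|^2+\sum_{i\in K}p_i\delta_i. \]
Now $\sum_i\|M_iu\|^2=\|u\|^2$, $\sum_iM_i^\dagger y_i=\Psi-d$ and $\sum_{i\in K}\|y_i\|^2=P$. Expanding the squares,
\[ (1-P)+\sum_i\|M_iu-y_i\|^2=\|u-\Psi\|^2+2\operatorname{Re}\langle d,u\rangle+\sum_{i\notin K}\|y_i\|^2. \]
Since $\|u\|\le1$, this is at most $\|u-\Psi\|^2+c$. Finally, $c+\sum_{i\in K}p_i\delta_i\le\delta$.
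\end{proof}

The reduction to the unit ball is what permits averaging under the imagined law. A history may be far more likely in the real execution than in the imagined one, and the reduction stops that ratio from multiplying the price.

\begin{lemma}[Presampling]\label{lem:tape}
If $\iota$ is a tape of $\sigma$ with bound $N$, then
\[ S^z_n(\vec e,\sigma,u)\ge\sum_{a=0}^NS^z_n\big(\vec e,\sigma+_\iota a,\,u/\sqrt{N+1}\big), \]
and likewise for each $S^z_{n,j}$.
\end{lemma}
\begin{proof}
By homogeneity, the right side is the average over $a$ of the values at $u$. We use induction on $n$. If $n=0$ or the main thread is a value, $S^z_n$ does not depend on $\sigma$.

Consider $S^z_{n,j}$. Whether thread $j$ is stuck does not depend on the contents of tapes. If it executes $\kw{rand}\ N\ \iota$ and $\iota$ is empty in $\sigma$, the two sides are equal, because popping $a$ leads to the same configuration as sampling $a$. In every other case its step from $\sigma+_\iota a$ is its step from $\sigma$ with each $\sigma_i$ replaced by $\sigma_i+_\iota a$, and the induction hypothesis applies. The claim for $S^z_n$ follows, since a minimum of averages is at least the average of the minima.
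\end{proof}

\subsection{Adequacy and Termination}

We use standard facts about Iris~\cite{iris}. Let $W_E$ denote world satisfaction together with the tokens of the mask $E$. A proposition $G=\later^{k}\chi$, with $k\ge1$ and $\chi$ pure, absorbs basic updates and the except-$0$ modality. Unfolding the fancy update therefore gives the principle
\begin{equation}\label{eq:elim}
\text{if }\ W_{E'}*P*P'\vdash G,\ \text{ then }\ W_E*(\upd_{E,E'}P)*P'\vdash G.
\end{equation}
Also, $\later$ commutes with universal quantifiers, and $\vdash G$ implies $\chi$.

\begin{proof}[Proof of Theorem~\ref{thm:adequacy}]
Let $\kw{WP}(\vec e)$ be the separating conjunction of the weakest preconditions of the threads, with postcondition $\phi$ for the main thread and $\kw{True}$ for the others. We show by induction on $n$ that
\begin{equation}\label{eq:claim}
W_\top*\kw{SI}(\sigma,g)*\kw{WP}(\vec e)\ \vdash\ \later^{n+1}\big(g\models S^1_n(\vec e,\sigma,\cdot)\big).
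\end{equation}
If the main thread is a value, \eqref{eq:elim} lets us assume that it satisfies $\phi$. In that case, and for a non-value when $n=0$, the success function is $\|\cdot\|^2$ and Lemma~\ref{lem:ends} applies.

Otherwise it suffices to certify $S^1_{n,j}$ for each non-value thread $j$. Unfold its weakest precondition and use~\eqref{eq:elim}. We then own $W_\emptyset$, the weakest preconditions $P'$ of the other threads, and an instance of $\kw{glm}$. We argue by induction on that instance, with $\sigma$ and $g$ varying and with the goal
\[ W_\emptyset*P'\wand\later^{n+1}\big(g\models S^1_{n,j}(\vec e,\sigma,\cdot)\big). \]

In the step clause, fix a kept outcome $i$ with $\eps_i<1$. Under the $\later$ of $Z$, apply~\eqref{eq:elim} and then~\eqref{eq:claim} for $n-1$. This gives $\later^{n+1}(g_i\models S^1_{n-1}(\vec e^{\,(i)},\sigma_i,\cdot))$. The same holds trivially when $\eps_i\ge1$. Move the quantifier over $i$ under the modalities and apply Lemma~\ref{lem:comp}.

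In the tape clause, \eqref{eq:elim} and the inner induction hypothesis give $\later^{n+1}(g_a\models S^1_{n,j}(\vec e,\sigma+_\iota a,\cdot))$ for every kept $a$. Apply Lemma~\ref{lem:comp} with $M=U_N$. Its hypothesis on $S$ is Lemma~\ref{lem:tape}. This proves~\eqref{eq:claim}.

The theorem is trivial for $\eps\ge1$. For $\eps<1$, allocate $W_\top$, the interpretation of $\sigma$ and $g=(\psi,\eps,\delta)$, and the fragments in the precondition. Then~\eqref{eq:claim} yields $g\models S^1_n([e],\sigma,\cdot)$ for every $n$. Apply Lemma~\ref{lem:ends} and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Let $T(e,\sigma,u)=\lim_nS^0_n([e],\sigma,u)$. All sums over outcomes are finite. So $T$ satisfies the inequality of Lemma~\ref{lem:tape}, and $T(e,\sigma,u)=\sum_iT(e_i,\sigma_i,M_iu)$ for every step that spawns no thread. Use induction on the least fixed point defining the total weakest precondition, with the goal
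\[ \forall\sigma,g.\ W_\top*\kw{SI}(\sigma,g)\wand\later\big(g\models T(e,\sigma,\cdot)\big). \]
Values are handled by Lemma~\ref{lem:ends}. For other expressions we use the inner induction on $\kw{glm}$ as above. In the step clause there is now no $\later$ to cross, and the fixed-point hypothesis takes the place of~\eqref{eq:claim} for $n-1$. The tape clause is unchanged. Allocating the initial resources and applying Lemma~\ref{lem:ends} proves the first claim. The second follows from the continuity of $B$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Take $z=1$ for partial triples and $z=0$ for total ones. Define the success function $S_{n,h}$ of the biased run from history $h$ as in Section~\ref{sec:lang}, using the instrument $(\sqrt{q_h(i)})_i$ for fresh samples. Idealizing this instrument by $p_h$ has price $2H(p_h,q_h)$.

Let $1-\eps_{n,h}$ be the value at $1$ of $S^z_n$ for the uniform run from $h$. Let $\delta_{n,h}$ be the expected sum of prices during the next $n$ steps of that run. Then $(1,\eps_{n,h},\delta_{n,h})\models S_{n,h}$, by induction on $n$. If $n=0$ or no step is possible, either $S_{n,h}=|\cdot|^2$ or $\eps_{n,h}=1$. Otherwise the ghost states of the successors split this one, and Lemma~\ref{lem:comp} applies.

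At the initial history, $\delta_{n,h}\le\delta$, and $\lim_n\eps_{n,h}\le\eps$ by the adequacy theorems with no distortion credits. Conclude by Lemma~\ref{lem:ends} and the monotonicity and continuity of $B$.
\end{proof}

\section{Optimality}\label{sec:opt}

The bound $B$ cannot be improved, even for classical programs. For positive budgets with $\eps+\delta<1$ it is also forced by projective tests at their rejection probabilities, so it does not depend on how we priced the other steps.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\eps,\delta\ge0$ and $F<B(\eps,\delta)$. There is a sequential, always terminating program $e$ without qubits such that $\vdash\hoare{\ec\eps*\dc\delta}{e}{b.\ b=\kw{true}}$ and $e$ returns $\kw{false}$ with probability greater than $F$.

If $\eps,\delta>0$ and $\eps+\delta<1$, there is also such a program with one qubit whose proof spends distortion credits only through \rul{ht-test} on projectors.
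\end{theorem}
\begin{proof}
By continuity and weakening we may assume $\eps+\delta<1$. If $\delta=0$, take a coin that fails with a rational probability in $(F,\eps]$. Otherwise choose $0<\delta'<\delta$ with $B'=B(\eps,\delta')>F$, and put
\[ p=(1-\eps,\ \eps,\ 0),\qquad q=\Big(1-B',\ \frac{B'\eps}{\eps+\delta'},\ \frac{B'\delta'}{\eps+\delta'}\Big). \]
By~\eqref{eq:ident}, $H(p,q)=\delta'\sqrt{B'/(\eps+\delta')}$, so $H^2/q_\bot=\delta'$. Move $q$ to a nearby rational law with $H^2/q_\bot<\delta$ and first entry below $1-F$. The program samples this law and returns $\kw{true}$ on the first outcome. Apply \rul{ht-rand-ideal} with $\Err$ the indicator of the second outcome.

For the quantum claim, write $B=B(\eps,\delta)$ and put
\[ \psi=|0\rangle,\quad L_0=\eps+\delta,\quad\kappa=\sqrt{B/L_0},\quad v_0=\sqrt{1-B}\,\big(\sqrt{1-\eps}\,|0\rangle+\sqrt\eps\,|1\rangle\big). \]
Given $v_j\ne0$, let $P_j$ project onto its span, and define
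\[ \ell_j=\|(I-P_j)\psi\|^2,\qquad v_{j+1}=v_j+\kappa(I-P_j)\psi,\qquad L_{j+1}=L_j-\ell_j. \]
Then $P_jv_{j+1}=v_j$, so the norms $\|v_j\|$ are nondecreasing. By~\eqref{eq:ident} and induction,
\[ \langle\psi,v_j\rangle=1-\kappa L_j,\qquad\|v_j\|^2=1-\kappa^2L_j. \]
Substituting into $\ell_j=1-\langle\psi,v_j\rangle^2/\|v_j\|^2$ gives $L_{j+1}=L_j(\kappa-1)^2/\|v_j\|^2$. Since $\ell_0=\eps$, we have $L_1=\delta<L_0$. The factors $(\kappa-1)^2/\|v_j\|^2$ thus start below $1$ and do not increase. Hence $0\le L_j\to0$, and $\|v_j-\psi\|^2=(2\kappa-\kappa^2)L_j\to0$.

The program allocates a qubit, tests $P_m,\dots,P_1,P_0$ in this order, and returns whether all tests passed. Use \rul{ht-test} for the first $m$ tests, at a total price $L_1-L_{m+1}\le\delta$. Use the exact idealization and $\ec\eps$ for the last. The real success probability is $\|P_0\cdots P_m\psi\|^2$. The product is a contraction that sends $v_{m+1}$ to $v_0$, so this probability tends to $\|v_0\|^2=1-B$.
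\end{proof}

One might instead hope for cheaper prices with a weaker bound. For classical sampling, this can save only a constant factor.

\begin{theorem}[Hellinger prices are necessary]\label{thm:price}
Let $p\ne q$ be laws on a finite set, with $q$ rational. Consider a logic with the rules of Eris, splitting and weakening of $\mathsf D$, and \rul{ht-rand-ideal} for this pair at some price $c'$. Suppose that, for some $0<\gamma<1$, every program verified from $\ec\gamma*\dc\gamma$ fails with probability less than $1-\gamma$. Then
\[ c'>\frac{\gamma}{1+\ln(1/\gamma)}\,H(p,q). \]
\end{theorem}
\begin{proof}
Let $H=H(p,q)\le1$ and $n=\lceil\ln(1/\gamma)/H\rceil\le(1+\ln(1/\gamma))/H$. The product laws satisfy $\sum_w\sqrt{p^n(w)q^n(w)}=(1-H)^n\le\gamma$. Consider the program that draws a sequence $w$ of $n$ samples and returns, from a finite table, whether $p^n(w)\ge q^n(w)$. Both the $p^n$-probability of $\kw{false}$ and the $q^n$-probability of $\kw{true}$ are at most this sum.

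Apply the rule $n$ times, with $\Err$ the conditional $p^n$-probability of $\kw{false}$. This proves from $\ec\gamma*\dc{nc'}$ that the result is $\kw{true}$. The program fails with probability at least $1-\gamma$, so $nc'>\gamma$.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Credit-based reasoning}
Error credits, their amortized and averaged use, and the shape of our weakest precondition come from Eris~\cite{eris}. Tapes, and the erasure argument behind Lemma~\ref{lem:tape}, come from Clutch~\cite{clutch}. Tachis~\cite{tachis} averages cost credits, Coneris~\cite{coneris} adds threads, and Elton~\cite{elton} treats adversaries. Specifying a sampler by its averaging rule, as in Proposition~\ref{prop:hash}, follows Marionneau et al.~\cite{samplers}. Approxis~\cite{approxis} relates a program to an idealized one with an additive error, which for equivalence is again at least their total variation distance. Lohse et al.~\cite{pra} give a common algebraic account of distributing resources over branches. To our knowledge, none of these logics provides an adequacy theorem for credits averaged under an imagined law at a quadratic price.

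\paragraph{Divergences}
Barthe and Olmedo~\cite{fdiv} grade relational judgments for first-order programs by $f$-divergences, including Hellinger distance. Their grades annotate judgments, whereas Proposition~\ref{prop:hash} depends on storing a budget and averaging it over histories. Quadratic accounting is established practice in cryptography~\cite{mw,dht}, and the variance calculation for truncated permutations goes back to Stam~\cite{stam}.

Jayram~\cite{jayram} and Foster et al.~\cite{foster} prove approximate chain rules for squared Hellinger distance. In the setting of Corollary~\ref{cor:source}, the constant $7$ of the latter gives $\sqrt F\le\sqrt\eps+\sqrt{7\delta}$, while we obtain $\sqrt F\le\sqrt{\eps+\delta}+\sqrt\delta$. We do not claim that this is optimal for the corollary alone, since Theorem~\ref{thm:sharp} also uses discarded outcomes.

\paragraph{Quantum programs and union bounds}
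Gao~\cite{gao} proved the bound $4L$ for a list of projective tests, and Khabbazi Oskouei, Mancini and Wilde~\cite{kmw} refined its coefficients. O'Donnell and Venkateswaran~\cite[Theorem~1.3 and \S3.3]{ov} prove a fidelity inequality that yields~\eqref{eq:B} for such a list, with $\eps$ the rejection probability of the last test. They show that the leading constants are tight for small losses. The quantum half of Theorem~\ref{thm:sharp} adapts their single-qubit example to all positive budgets with $\eps+\delta<1$.

Aaronson and Rothblum~\cite{ar} bound the damage of general measurements by sums of trace distances, and the approximate quantum program logics of~\cite{hung,zhou} also add distances of this kind. Reading separating conjunction as a tensor product of pure states follows Le et al.~\cite{le}.

\section{Conclusions and Future Work}\label{sec:concl}

We extended the adequacy theorems of Eris to proofs that follow an idealized execution, and determined the exact failure bound that such proofs guarantee. One rule and one quadratic invariant cover imperfect samplers, excluded outcomes and quantum measurements.

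Several questions remain. Our total logic is sequential, so termination under fair schedulers is not covered. Theorem~\ref{thm:price} concerns classical sampling, and we do not claim that Definition~\ref{def:ideal} gives the cheapest price for every quantum instrument. Finally, the model is close enough to that of Eris that its existing formalization should be a good starting point for a mechanization.

\end{document}
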